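\documentclass[a4paper,12pt]{article}

\usepackage{amssymb,latexsym,amsthm,amsmath,amsfonts}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Can}{2^{\mathbb{N}}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}
\newcommand{\tE}{\widetilde{E}}
\newcommand{\tF}{\widetilde{F}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Pseudomonotone Operator with No Borel Maximal Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

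\begin{document}
\maketitle

\begin{abstract}
We construct a pseudomonotone operator on $\R^4$, with countable graph, none of whose maximal pseudomonotone extensions has a Borel graph. An example with $F_\sigma$ graph follows in every Banach space of dimension at least four. We then determine when Zorn's Lemma can be removed from the extension results that Bueno and Cotrina gave along with their pseudomonotone polar. Set theory with only dependent choice, if consistent, proves that all pseudomonotone operators on $\R^n$ have maximal pseudomonotone extensions exactly when $n\leq 3$. In contrast, it provides $D$-maximal extensions with the same domain in every finite dimension.
\end{abstract}

\section{Introduction}
Karamardian's pseudomonotonicity~\cite{Kar} is a standard hypothesis for variational inequalities, and it appears in consumer theory as a form of the weak axiom of revealed preference, see~\cite{HSW}. As in the monotone theory, one would like to be able to replace a given operator by a maximal one.

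For monotone operators this step is well understood. Maximal monotone operators have closed graphs, and Bauschke and Wang~\cite{BW} found an explicit maximal extension in reflexive spaces. Maximal quasimonotone operators~\cite{AE,BC1} and maximal cyclically quasimonotone operators~\cite{DP} also have closed graphs, since they are defined by closed conditions. Pseudomonotonicity is not a closed condition. Here Hadjisavvas~\cite{Had} studied $D$-maximality, in which the domain is kept fixed, and Eberhard and Crouzeix~\cite{EC} studied maximal relations with closed graph under a cyclic hypothesis.

Following the monotone polar of Mart\'inez-Legaz and Svaiter~\cite{MS}, Bueno and Cotrina~\cite{BC2} defined the pseudomonotone polar $T^\rho$ of an operator $T$. They showed that, for pseudomonotone $T$, it is the union of the maximal pseudomonotone extensions of $T$. When $T$ is pre-maximal, the only such extension is $T^\rho$ itself. In general they obtain both maximal and $D$-maximal extensions from Zorn's Lemma. One may ask whether an explicit construction is available, as in the monotone case. We know of no earlier work on this question.

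We show that the answer depends on the dimension. There is a countable pseudomonotone operator on $\R^4$ with no Borel maximal extension, and not even an analytic or coanalytic one (Theorem~\ref{teo:main}). In Shelah's model~\cite{She} of set theory with dependent choice, this operator has no maximal extension at all. Dimension four is optimal for the latter conclusion: in $\R^n$ with $n\leq3$, dependent choice always produces a maximal extension (Theorem~\ref{teo:threshold}). For $D$-maximal extensions it suffices in every $\R^n$ (Theorem~\ref{teo:dmax}).

The obstruction comes from a graph of Kechris, Solecki and Todorcevic~\cite{KST}. The category argument for this graph, and its construction by doubling finite trees, are standard; see also~\cite{HS} on maximal independent sets without choice. Our task is to realize the graph inside a pseudomonotone polar in $\R^4$, so that nothing else in the polar interferes with it. In section~3 we show that a polar can be prescribed exactly near a small compact set whose secants are nearly parallel to a certain direction. In section~4 we build a set of this kind which carries the graph. Section~5 contains the example and the results in low dimension, and section~6 deals with $D$-maximality.

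\section{Preliminary definitions and notations}
Let $X$ be a real Banach space with dual $X^*$. An operator $T:X\tos X^*$ is regarded as a subset of $X\times X^*$, and words such as \emph{countable} or \emph{Borel} refer to this set and to the norm topology. For $D\subset X$ we put $T|_D=T\cap(D\times X^*)$. The \emph{positive multiples} of $(x,x^*)$ are the pairs $(x,tx^*)$, $t>0$. For $f=(x,x^*)$ and $g=(y,y^*)$, let
\[
[f,g]=\inner{y-x}{x^*}.
\]
We call $f$ and $g$ \emph{strictly related} if one of $[f,g]$, $[g,f]$ is negative. They are \emph{in conflict} if both numbers are non-negative and at least one is positive. We write
\[
f\leadsto g\quad\text{when}\quad [f,g]=0<[g,f].
\]
An operator is \emph{pseudomonotone} if no two of its elements are in conflict. It is \emph{quasimonotone} if $\min\{[f,g],[g,f]\}\leq0$ for all its elements $f,g$. Thus every conflict inside a quasimonotone operator has the form $f\leadsto g$.

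The \emph{pseudomonotone polar} $T^\rho$ consists of the pairs which are in conflict with no element of $T$. We use the following facts from~\cite{BC2}, all of which follow directly from the definition.
\begin{enumerate}
\item If $T\subset S$ then $S^\rho\subset T^\rho$.
\item Each $T^\rho(x)$ is stable under sums and under multiplication by positive numbers.
\item $T$ is pseudomonotone if, and only if, $T\subset T^\rho$. It is \emph{maximal pseudomonotone}, in the sense of inclusion, if, and only if, $T=T^\rho$.
\end{enumerate}

We write ZF+DC for Zermelo--Fraenkel set theory with the axiom of dependent choice, which allows a sequence of successive choices. All our proofs can be carried out in ZF+DC, except for the infinite-dimensional case of Corollary~\ref{cor:banach}. A set has the \emph{Baire property} if it differs from an open set by a meager set. Borel, analytic and coanalytic subsets of the Cantor space $\Can$ have this property~\cite{Kec}.

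\begin{theorem}[Shelah~\cite{She}]\label{teo:shelah}
If ZF is consistent, then so is ZF+DC together with the statement that every subset of $\Can$ has the Baire property.
\end{theorem}

Fix words $\omega_n\in\{0,1\}^n$, $n\geq0$, such that every finite binary word is an initial segment of some $\omega_n$. Let $\G$ be the graph on $\Can$ whose arcs are the pairs
\[
(\omega_n0z,\ \omega_n1z),\qquad n\geq0,\ z\in\Can.
\]
This is the graph of~\cite{KST}, usually denoted $G_0$. Two vertices are \emph{adjacent} if an arc joins them in either direction, and a set is \emph{independent} if it contains no adjacent vertices. The same rule, applied to words of length $n$, defines a graph $\G_n$ on $\{0,1\}^n$. The arcs of $\G_{n+1}$ are $(\omega_n0,\omega_n1)$ and the pairs $(u0,u'0)$, $(u1,u'1)$, where $(u,u')$ is an arc of $\G_n$. Hence every $\G_n$ is a tree. We include the proof of the following well-known fact.

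\begin{lemma}\label{lem:baire}
No maximal independent set of $\G$ has the Baire property.
\end{lemma}
\begin{proof}
Let $I$ be independent and have the Baire property. If $I$ is not meager, then it is comeager in the set of sequences that begin with some $\omega_n$. Flipping the digit after $\omega_n$ is a homeomorphism of that set which sends each point to an adjacent one. So $I$ contains adjacent points, a contradiction. Thus $I$ is meager. By Baire's theorem, $I$ and its images under the countably many flips of one digit do not cover $\Can$. Any point left over can be added to $I$.
\end{proof}

We end this section with some notation for $X=X^*=\R^4$. Let
\[
P=\{(x,x^*)\in\R^4\times\R^4\::\:x_4^*=1\}.
\]
Writing $x^*=(\xi,1)$, we identify $P$ with the Euclidean space $\R^7$ of pairs $(x,\xi)$. Norms and differences of elements of $P$ are taken in $\R^7$. For $0<\eps<1$, put
\[
\tau=\big((1,0,0,0),(0,0,1)\big),\qquad C_\eps=\{t(\tau+v)\::\:t\neq0,\ |v|<\eps\}.
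\]
The set $C_\eps$ is open and does not contain $0$. We call $\Gamma\subset P$ \emph{$\eps$-thin} if its elements have norm at most $\eps$ and $f-g\in C_\eps$ for all distinct $f,g\in\Gamma$.

We also use homogeneous coordinates, indexed by $0,\dots,4$. To any $f=(x,x^*)\in\R^4\times\R^4$ we attach the vector $a_f=(1,x)\in\R^5$ and the linear form $\alpha_f=(-\inner{x}{x^*},x^*)$ on $\R^5$. Then
\[
[f,g]=\alpha_f(a_g).
\]
For a vector $a$ with $a_0>0$ and a form $\alpha$ with $\alpha_4>0$, let
\[
\pi(a,\alpha)=\big((a_1,a_2,a_3,a_4)/a_0,\ (\alpha_1,\alpha_2,\alpha_3)/\alpha_4\big)\in P.
\]
If $\alpha(a)=0$ and $f=\pi(a,\alpha)$, then $a_f=a/a_0$ and $\alpha_f=\alpha/\alpha_4$. Finally, consider the open cones
\[
K_\eps=\Big\{a\::\:\max_{1\leq j\leq4}|a_j|<3\eps a_0\Big\},\qquad
K^*_\eps=\Big\{\alpha\::\:\max_{0\leq j\leq3}|\alpha_j|<3\eps \alpha_4\Big\}.
\]

\section{The polar near a thin set}
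The operators of this section lie close to a fixed finite operator, which we describe first. A family \emph{positively spans} a vector space if its combinations with non-negative coefficients fill that space. For finite families, this property survives small perturbations within the space.

\begin{lemma}\label{lem:finite}
There are finitely many pairs $(p_i,q_i)\in\R^4\times\R^4$ and signs $\sigma_i=\pm1$ such that
\begin{enumerate}
\item $p_{i,4}=0$, $p_{i,3}=\sigma_i=-q_{i,1}$ and $\inner{p_i}{q_i}=0$;
\item $(p_i,q_i)$ and $(p_j,q_j)$ are strictly related for $i\neq j$;
\item the $p_i$ positively span $\R^3\times\{0\}$, and the $q_i$ positively span $\R^4$;
\item the forms $\ell_i(x,\xi)=\inner{x}{q_i}+\inner{p_i}{(\xi,0)}-x_4$ positively span the space of linear forms on $\R^7$ that vanish at $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\sigma=\pm1$ and real $b,c,\kappa,\lambda$, the vectors
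\[
p=(b,c,\sigma,0),\qquad q=(-\sigma,\ \lambda,\ b-\sigma\lambda c,\ 1+\kappa)
\]
satisfy item {\it 1}. The corresponding form is
\[
\ell=\sigma(\xi_3-x_1)+b(\xi_1+x_3)+c\,\xi_2+\kappa x_4+\lambda x_2-\sigma\lambda c\,x_3 .
\]
So $\ell$ has coordinates $(\sigma,b,c,\kappa,\lambda,-\sigma\lambda c)$ in a basis of the forms vanishing at $\tau$. These coordinate vectors span $\R^6$, and the negative of one of them is again of this kind. Choose parameters giving six independent vectors and their negatives. This secures item {\it 4} and, by projection, the assertion on the $p_i$. Add the sixteen parameter values with $c=0$ and $\sigma,b,\lambda,1+\kappa\in\{-1,1\}$. Their vectors $q$ positively span $\R^4$. Now perturb the $b_i$ slightly, so that the numbers $\sigma_ib_i$ are pairwise distinct.

Finally, replace every $\lambda_i$ by $t\lambda_i$, with $t>0$. This applies an invertible diagonal map to the coordinate vectors of the $\ell_i$, and another one to the sixteen vectors $q$ above. So items {\it 3} and {\it 4} are preserved. As $t\to0$,
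\[
[(p_i,q_i),(p_j,q_j)]=\inner{p_j}{q_i}\longrightarrow\sigma_i\sigma_j(\sigma_ib_i-\sigma_jb_j).
\]
The limit is antisymmetric in $i,j$, and non-zero for $i\neq j$. Hence item {\it 2} holds for small $t$.
\end{proof}

\begin{proposition}\label{pro:cage}
There is $\eps\in\,]0,1[$ with the following property. For every non-empty compact $\eps$-thin set $\Gamma\subset P$, there is a countable pseudomonotone operator $S:\R^4\tos\R^4$ such that
\begin{enumerate}
\item $\Gamma\subset S^\rho$;
\item for every $x\in\R^4$, some $(y,y^*)\in S$ satisfies $\inner{x-y}{y^*}\geq0$;
\item if $w\in S^\rho$, and $a_w\in K_\eps$ or $\alpha_w\in K_\eps^*$, then $w$ is a positive multiple of an element of $\Gamma$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $e_1,\dots,e_4$ be the standard basis of $\R^4$. The vector $d_i=e_4+\sigma_iq_{i,4}e_1$ is orthogonal to $q_i$ and to $e_3$. Define
\[
t_i(r,s)=(p_i+sd_i,\ q_i-r\sigma_ie_3).
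\]
Then $[t_i(r,s),t_i(r',s')]=0$. By Lemma~\ref{lem:finite}, there is $r_0>0$ such that pairs with different indices are strictly related whenever their parameters lie in $]-r_0,r_0[$. From now on, $r$ and $s$ denote rational numbers in this interval. Let $S$ be the set of those $t_i(r,s)$ which are strictly related to every element of $\Gamma$. It is countable and pseudomonotone, and satisfies item {\it 1}.

For $w=(x,x^*)$ we have
\begin{equation}\label{eq:brackets}
\begin{split}
[t_i(r,s),w]&=\inner{x}{q_i}+r(1-\sigma_ix_3),\\
[w,t_i(r,s)]&=\inner{p_i-x}{x^*}+s\inner{d_i}{x^*}.
\end{split}
\end{equation}
When $w$ lies in a small fixed ball around the origin of $P$, these numbers have the signs of $Y_i(w)+r$ and $Z_i(w)+s$, respectively, where
\[
Y_i(w)=\frac{\inner{x}{q_i}}{1-\sigma_ix_3},\qquad Z_i(w)=\frac{\inner{p_i-x}{x^*}}{\inner{d_i}{x^*}}.
\]
Both functions are smooth on that ball and vanish at the origin. Their differentials $Y_i'$, $Z_i'$ at the origin satisfy
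\begin{equation}\label{eq:diff}
Y_i'+Z_i'=\ell_i,\qquad Y_i'(\tau)=-\sigma_i,\qquad Z_i'(\tau)=\sigma_i .
\end{equation}
In particular, for fixed $r,s$ with $\min\{r,s\}<0$, we have $t_i(r,s)\in S$ once $\eps$ is small enough, whatever $\Gamma$ is. Taking $r=0>s$, we obtain item {\it 2} for small $\eps$, because $\max_i\inner{x}{q_i}\geq0$.

Suppose that item {\it 3} fails for a sequence of values $\eps\to0$, with corresponding $\Gamma$, $S$ and $w=(x,x^*)$. We omit the index of the sequence and pass to subsequences freely.

\emph{Step 1. After rescaling $x^*$, we have $w\in P$ and $w\to0$ in $P$.}

Assume first that $a_w\in K_\eps$, so that $x\to0$. Fix $s<0<r$. Eventually $t_i(r,s)\in S$ and $[t_i(r,s),w]>0$, and therefore $[w,t_i(r,s)]<0$. Thus $x^*\neq0$, and we may assume that $x^*/|x^*|\to u^*$. By~\eqref{eq:brackets}, $\inner{p_i+sd_i}{u^*}\leq0$ for all $i$ and all $s<0$. Letting $s\to0$ and using Lemma~\ref{lem:finite}, item {\it 3}, we get $u^*=\pm e_4$. The same inequality for a fixed $s<0$ then gives $u^*=e_4$, as required.

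Assume now that $\alpha_w\in K^*_\eps$. After rescaling, $x_4^*=1$ and $\alpha_w\to(0,0,0,0,1)$. Fix $r<0<s$. Since $[w,t_i(r,s)]\to s>0$, eventually $[t_i(r,s),w]<0$ for all $i$. The $q_i$ positively span $\R^4$, so for a constant $c>0$,
\[
c|x|\leq\max_i\inner{x}{q_i}\leq|r|(1+|x|).
\]
As $|r|$ can be arbitrarily small, $x\to0$.

\emph{Step 2. For each $i$ there is $\gamma_i\in\Gamma$ with $Y_i(\gamma_i)\geq Y_i(w)$ and $Z_i(\gamma_i)\geq Z_i(w)$.}

Otherwise, compactness gives $\eta>0$ such that
\[
\min\{Y_i(\gamma)-Y_i(w),\ Z_i(\gamma)-Z_i(w)\}\leq-\eta,\qquad\forall\,\gamma\in\Gamma.
\]
By Step 1, we can choose $r,s$ for which $Y_i(w)+r$ and $Z_i(w)+s$ lie in $]0,\eta[$. Then $t_i(r,s)$ belongs to $S$ and is in conflict with $w$, which is impossible.

\emph{Step 3. The contradiction.}

Let $\gamma$ be a point of $\Gamma$ nearest to $w$, and let $d=|w-\gamma|>0$. We may assume that $(w-\gamma)/d\to v$. By thinness, $(\gamma_i-\gamma)/d=\theta_i(\tau+o(1))$ for some real numbers $\theta_i$. Step 2, the mean value theorem and~\eqref{eq:diff} yield
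\[
\theta_i(-\sigma_i+o(1))\geq Y_i'(v)+o(1),\qquad\theta_i(\sigma_i+o(1))\geq Z_i'(v)+o(1).
\]
So $\theta_i$ is bounded, and we may assume that $\theta_i\to m_i$, where
\begin{equation}\label{eq:limit}
-\sigma_im_i\geq Y_i'(v),\qquad\sigma_im_i\geq Z_i'(v).
\end{equation}
Adding these inequalities gives $\ell_i(v)\leq0$ for all $i$. By Lemma~\ref{lem:finite}, item {\it 4}, $v=m\tau$ for some $m\in\R$. Now~\eqref{eq:diff} and~\eqref{eq:limit} force $m_i=m$. Therefore $|w-\gamma_i|/d\to0$, contrary to the choice of $\gamma$.
\end{proof}

\section{On a Cantor set of conflicts}
In this section $\eps\in\,]0,1[$ is fixed. We realize the trees $\G_n$ in $P$, one after another. To pass from one tree to the next, each vertex has to carry more information than a point of $P$.

\begin{definition}
A \emph{frame} is a basis $E=(E_0,\dots,E_4)$ of $\R^5$, with dual basis $E^0,\dots,E^4$, such that $(E_0)_0>0$ and $(E^4)_4>0$. We put
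\[
\pi(E)=\pi(E_0,E^4),\qquad\tau(E)=\frac{d}{ds}\Big|_{s=0}\pi(E_0+sE_1,\ E^4+sE^3).
\]
For frames $E$ and $F$, we write $E\rhd F$ if
\begin{gather}
E^3(F_0)=E^4(F_0)=E^4(F_1)=0,\label{eq:link1}\\
E^2(F_0)>0,\qquad E^3(F_1)\neq0,\qquad E^4(F_2)<0,\qquad F^4(E_0)>0.\label{eq:link2}
\end{gather}
\end{definition}

Observe that $E\rhd F$ implies $\pi(E)\leadsto\pi(F)$. We regard a frame as the matrix with columns $E_0,\dots,E_4$. Multiplying it on the right by an upper triangular matrix with positive diagonal rescales $E_0$ and $E^4$ by positive factors. This operation, applied to either frame, does not affect the relation $\rhd$.

A \emph{motion} of $E$ is a family of frames $\tE=\tE(s)$, defined for small $s>0$, such that $\tE\to E$ as $s\to0$ and the limits
\[
h_{jk}=\lim_{s\to0}s^{k-j}E^j(\tE_k),\qquad0\leq j,k\leq4,
\]
exist. The matrix $h$ is the \emph{type} of the motion. It is lower unitriangular, that is, lower triangular with ones on the diagonal. With $\Delta=\diag(1,s,s^2,s^3,s^4)$, the definition says that $\Delta^{-1}E^{-1}\tE\Delta\to h$. Taking inverses and writing $h'=h^{-1}$, we get
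\[
h'_{jk}=\lim_{s\to0}s^{k-j}\tE^j(E_k).
\]
We shall need the entries
\[
h'_{20}=h_{10}h_{21}-h_{20},\qquad h'_{42}=h_{32}h_{43}-h_{42},\qquad h'_{43}=-h_{43}.
\]
The motion is \emph{admissible} if
\[
h_{20}>0,\quad h'_{20}>0,\qquad h_{42}<0,\quad h'_{42}<0,\qquad h_{43}=-h_{10}.
\]
The first two inequalities imply $h_{10}\neq0$, and the next two imply $h_{43}\neq0$. For an admissible motion, $\tE_0$ and $\tE^4$ are positive multiples of $E_0+sh_{10}E_1+o(s)$ and $E^4+sh_{10}E^3+o(s)$. Hence
\begin{equation}\label{eq:speed}
\pi(\tE)-\pi(E)=sh_{10}\,\tau(E)+o(s).
\end{equation}

The first of the next two lemmas creates a new arc. The second carries a motion across an existing one.

\begin{lemma}\label{lem:new}
Every frame $E$ has an admissible motion with $E\rhd\tE$ for small $s$.
\end{lemma}
\begin{proof}
Take $\tE=E\Delta h\Delta^{-1}$, where
\[
h=\begin{pmatrix}1&0&0&0&0\\1&1&0&0&0\\1&2&1&0&0\\0&2&2&1&0\\0&0&-1&-1&1\end{pmatrix}.
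\]
The first column of $h'$ is $(1,-1,1,0,1)$, and $h'_{42}=-1$. So the motion is admissible. Since $E^j(\tE_k)=s^{j-k}h_{jk}$ and $\tE^4(E_0)=s^4h'_{40}=s^4$, conditions~\eqref{eq:link1} and~\eqref{eq:link2} hold with $F=\tE$.
\end{proof}

\begin{lemma}\label{lem:carry}
Let $E\rhd F$, and let an admissible motion of one of these frames be given. Then the other frame has an admissible motion, whose type has a negative $(4,0)$ entry, such that for small $s$,
\begin{equation}\label{eq:carry}
\tE\rhd\tF,\qquad E^4(\tF_0)<0,\qquad\tE^4(F_0)<0.
\end{equation}
\end{lemma}
\begin{proof}
We make two reductions. First, if $U$ is a constant upper unitriangular matrix, then $\Delta^{-1}U\Delta\to I$. So $\tE\mapsto\tE U$ is a bijection from the motions of $E$ to those of $EU$, which preserves types and does not affect~\eqref{eq:carry}. The same holds for $F$. We may therefore add to any vector of either frame a combination of the preceding ones.

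By~\eqref{eq:link1} and~\eqref{eq:link2}, such changes turn $E_2,E_3,E_4$ into multiples of $F_0,F_1,F_2$. Adding a multiple of $E_0$ to $E_1$, we arrange that $F^4(E_1)=0$. Then $F^3(E_1)\neq0$, as $E_1$ is not in the span of $F_0,F_1,F_2$. Thus we can turn $F_3,F_4$ into multiples of $E_1,E_0$, and obtain
\[
(F_0,F_1,F_2,F_3,F_4)=(c_0E_2,\ c_1E_3,\ c_2E_4,\ c_3E_1,\ c_4E_0),\qquad c_0>0>c_2 .
\]

Second, if the given motion is $\tE$, factor $E^{-1}\tE=L(s)U(s)$, with $L(s)$ lower unitriangular, $U(s)$ upper triangular, and both tending to $I$. Replacing $\tE$ by $EL(s)$ affects neither the type nor~\eqref{eq:carry}. So in this case we may assume that $E^{-1}\tE$ is lower unitriangular.

We write $h$ and $g$ for the types of $\tE$ and $\tF$. In both constructions below, the definitions give
\[
h_{32}=\frac{c_1}{c_0}g_{10},\qquad h_{43}=\frac{c_2}{c_1}g_{21},\qquad h_{42}=\frac{c_2}{c_0}g_{20},\qquad\text{hence}\quad h'_{42}=\frac{c_2}{c_0}g'_{20}.
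\]
Consequently, $g_{20},g'_{20}>0$ if, and only if, $h_{42},h'_{42}<0$.

If $\tF$ is given, let $m=-c_2g_{21}/c_1\neq0$ and put
\begin{gather*}
\tE_0=E_0+msE_1+m^2s^2E_2-s^4E_4,\qquad\tE_1=E_1+2msE_2,\\
\tE_2=\tF_0/c_0,\qquad\tE_3=\tF_1/c_1,\qquad\tE_4=E_4 .
\end{gather*}
This is a motion of $E$ with $h_{20}=h'_{20}=m^2$, $h_{10}=m=-h_{43}$ and $h_{40}=-1$.

If $\tE$ is given, let $m=-c_0h_{32}/c_1\neq0$ and put
\begin{gather*}
\tF_0=c_0\tE_2-c_4s^4\tE_0,\qquad\tF_1=c_1\tE_3,\\
\tF_2=F_2-2msF_3-m^2s^2F_4,\qquad\tF_3=F_3+msF_4,\qquad\tF_4=F_4 .
\end{gather*}
By the second reduction, $\tE_2$ and $\tE_3$ lie in the span of $F_0,F_1,F_2$. So this is a motion of $F$, with $g_{42}=g'_{42}=-m^2$, $g_{43}=m=-g_{10}$ and $g_{40}=-1$.

In both cases the new motion is admissible. The frames $\tE,\tF$ satisfy~\eqref{eq:link1} by construction, and~\eqref{eq:link2} by continuity. Finally,
\[
E^4(\tF_0)=c_2g_{20}s^2+o(s^2),\qquad\tE^4(F_0)=c_0h'_{42}s^2+o(s^2),
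\]
and both are negative for small $s$.
\end{proof}

\begin{definition}
A \emph{configuration of level $n$} consists of frames $E(u)$, $u\in\{0,1\}^n$, and a finite set $B\subset P$. Its \emph{members} are the points $f_u=\pi(E(u))$ and the elements of $B$, all required to be distinct. In addition:
\begin{enumerate}
\item[(C1)] $E(u)\rhd E(u')$ for every arc $(u,u')$ of $\G_n$, and $\tau(E(u))\in C_\eps$ for every $u$;
\item[(C2)] any two distinct members are strictly related, except for $f_u,f_{u'}$ with $u,u'$ adjacent;
\item[(C3)] every member has norm less than $\eps$, and the difference of any two distinct members lies in $C_\eps$.
\end{enumerate}
\end{definition}

Note that (C2) and (C3) are open conditions on the members.

\begin{lemma}\label{lem:double}
Given a configuration of level $n$ and $\delta>0$, there is a configuration of level $n+1$, with the same set $B$, in which $f_{u0}$ and $f_{u1}$ are within $\delta$ of $f_u$, for every $u\in\{0,1\}^n$.
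\end{lemma}
\begin{proof}
Give $E(\omega_n)$ the motion of Lemma~\ref{lem:new}. Since $\G_n$ is a tree, we can apply Lemma~\ref{lem:carry} once along each arc, moving away from $\omega_n$. This gives an admissible motion $\tE(u)$ of every $E(u)$. For a small value of $s$, put
\[
E(u0)=E(u),\qquad E(u1)=\tE(u).
\]
Condition (C1) follows from the two lemmas and the continuity of $\tau(\cdot)$.

In (C2), only two kinds of pairs are not covered by continuity. The first are $f_{u0},f_{u'1}$ and $f_{u1},f_{u'0}$, for an arc $(u,u')$ of $\G_n$. They are strictly related by~\eqref{eq:carry}. The second are $f_{u0},f_{u1}$, for $u\neq\omega_n$. Here $[f_{u0},f_{u1}]<0$, because the type of $\tE(u)$ has a negative $(4,0)$ entry.

In (C3), only the differences $f_{u1}-f_{u0}$ are not covered by continuity. They lie in $C_\eps$ by~\eqref{eq:speed}.
\end{proof}

The purpose of $B$ is to make Proposition~\ref{pro:cage}, item {\it 3}, applicable. We say that a finite set $B'\subset P$ \emph{guards} $f\in P$ if
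\begin{enumerate}
\item[(G1)] for every non-zero $a\notin K_\eps$ with $\alpha_f(a)\geq0$, some $b\in B'$ has $\alpha_b(a)>0$;
\item[(G2)] for every non-zero $\alpha\notin K^*_\eps$ with $\alpha(a_f)\geq0$, some $b\in B'$ has $\alpha(a_b)>0$.
\end{enumerate}
The points guarded by $B'$ form an open subset of $P$. Indeed, (G1) says that $\alpha_f$ is negative on the compact set of unit vectors $a\notin K_\eps$ with $\alpha_b(a)\leq0$ for all $b\in B'$, and (G2) is similar.

\begin{lemma}\label{lem:guard}
Given a configuration of level $n$ and $\delta>0$, there are finite sets $B_u\subset P$, $u\in\{0,1\}^n$, such that $B_u$ lies within $\delta$ of $f_u$ and guards $f_u$, and adding all of them to $B$ gives again a configuration.
\end{lemma}
\begin{proof}
Let $\Phi$ be the set of the eight forms $a\mapsto\pm a_j-2\eps a_0$, $1\leq j\leq4$. Let $\Psi$ be the set of the eight vectors which act on forms by $\alpha\mapsto\pm\alpha_j-2\eps\alpha_4$, $0\leq j\leq3$. If $f=(x,x^*)\in P$ and $|f|<\eps$, then $|\inner{x}{x^*}|<\eps+\eps^2<2\eps$. Hence
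\[
\varphi(a_f)<0,\qquad\alpha_f(\psi)<0,\qquad\forall\,\varphi\in\Phi,\ \psi\in\Psi.
\]
On the other hand, for each non-zero $a\notin K_\eps$ some $\varphi(a)$ is positive, and for each non-zero $\alpha\notin K_\eps^*$ some $\alpha(\psi)$ is positive.

Fix $u$ and write $E=E(u)$. Below, $F$ stands for the frame of a vertex adjacent to $u$. For $\varphi\in\Phi$, $\sigma=\pm1$ and small $s>0$, let $b=\pi(\hat a,\hat\alpha)$, where
\[
\hat\alpha=E^4+\sigma sE^3+s^3\varphi,\qquad\hat a=E_0+\sigma sE_1+s^2E_2+cE_4,
\]
and $c$ is determined by $\hat\alpha(\hat a)=0$. Then $c=O(s^3)$, and
\begin{align*}
\hat\alpha(E_0)&=s^3\varphi(E_0)<0,\\
\hat\alpha(F_0)&=s^3\varphi(F_0)<0&&\text{if }E\rhd F,\\
F^4(\hat a)&=s^2F^4(E_2)+O(s^3)<0&&\text{if }F\rhd E.
\end{align*}
Similarly, for $\psi\in\Psi$ and $\sigma=\pm1$, let $b=\pi(\hat a,\hat\alpha)$, where
\[
\hat a=E_0+\sigma sE_1+s^3\psi,\qquad\hat\alpha=E^4+\sigma sE^3-s^2E^2+cE^0,
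\]
and again $c=O(s^3)$ is determined by $\hat\alpha(\hat a)=0$. Now
\begin{align*}
E^4(\hat a)&=s^3E^4(\psi)<0,\\
\hat\alpha(F_0)&=-s^2E^2(F_0)+O(s^3)<0&&\text{if }E\rhd F,\\
F^4(\hat a)&=s^3F^4(\psi)<0&&\text{if }F\rhd E.
\end{align*}
In both cases, $b$ is strictly related to $f_u$ and to the points $f_{u'}$ with $u'$ adjacent to $u$. Also, $b-f_u=\sigma s\tau(E)+O(s^2)\in C_\eps$. The remaining conditions in (C2) and (C3) pass from $f_u$ to $b$ by continuity. So $b$ can be added to $B$ when $s$ is small.

Add in this way one point for each pair $(\varphi,\sigma)$ and one for each pair $(\psi,\sigma)$, choosing $s$ anew each time. Let $B_u$ be the set of these points. Given $a$ as in (G1), with $f=f_u$, we have $E^4(a)\geq0$. Choose $\varphi$ and $\sigma$ with $\varphi(a)>0$ and $\sigma E^3(a)\geq0$. The corresponding point has $\hat\alpha(a)>0$, which proves (G1). For (G2), choose $\psi$ and $\sigma$ with $\alpha(\psi)>0$ and $\sigma\alpha(E_1)\geq0$. The lemma follows by treating the words $u$ in turn.
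\end{proof}

\begin{proposition}\label{pro:cantor}
For every $\eps\in\,]0,1[$ there are a continuous injection $z\mapsto v_z$ from $\Can$ to $P$, with image $V$, and a countable set $B\subset P\setminus V$, such that
\begin{enumerate}
\item $V\cup B$ is compact and $\eps$-thin;
\item $v_z\leadsto v_{z'}$ for every arc $(z,z')$ of $\G$, and all other pairs of distinct elements of $V\cup B$ are strictly related;
\item if $w\in B^\rho$ is in conflict with an element of $V$, then $a_w\in K_\eps$ or $\alpha_w\in K_\eps^*$.
\end{enumerate}
\end{proposition}
\begin{proof}
The standard basis $E$ of $\R^5$ has $\pi(E)=0$ and $\tau(E)=\tau$. With the empty set, it forms a configuration of level $0$.

Given the configuration of level $n$, enlarge it by Lemma~\ref{lem:guard}, with $\delta=2^{-n}$. Then choose closed balls $N_u\subset P$ centered at $f_u$, $u\in\{0,1\}^n$, with positive radii at most $2^{-n}$, so small that
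\begin{itemize}
\item (C2) and (C3) remain true when each $f_u$ is replaced by any point of $N_u$;
\item $[g,f]>0$ whenever $(u,u')$ is an arc, $f\in N_u$ and $g\in N_{u'}$;
\item $B_u$ guards every point of $N_u$;
\item if $n\geq1$, then $N_u$ lies in the ball of the word obtained by deleting the last digit of $u$.
\end{itemize}
Pass to level $n+1$ by Lemma~\ref{lem:double}, with $\delta$ smaller than all these radii.

Write $z|n$ for the first $n$ digits of $z$. Let $v_z$ be the only point of $\bigcap_nN_{z|n}$, and let $B$ be the union of all the sets $B_u$. The map $z\mapsto v_z$ is continuous. By (C3) and the choice of the balls, it is injective, $B\cap V=\emptyset$, and $V\cup B$ is $\eps$-thin. The finitely many points added at level $n$ are within $2^{1-n}$ of $V$. This proves item {\it 1}.

If $(z,z')$ is an arc of $\G$, then $(z|n,z'|n)$ is an arc of $\G_n$ for large $n$. So
\[
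[v_z,v_{z'}]=\lim_n\,[f_{z|n},f_{z'|n}]=0,
\]
while $[v_{z'},v_z]>0$ by the choice of the balls. If $z,z'$ are distinct and not adjacent, the same is true of $z|n,z'|n$ for large $n$. The rest of item {\it 2} now follows from (C2) and the choice of the balls.

Finally, let $w\in B^\rho$ be in conflict with $v_z$. The sets $B_{z|n}$ guard $v_z$ and converge to it. Suppose that $[w,v_z]>0$. For large $n$, every $b\in B_{z|n}$ satisfies $[w,b]>0$, and hence $\alpha_b(a_w)=[b,w]<0$. Since $[v_z,w]\geq0$, condition (G1) gives $a_w\in K_\eps$. Otherwise $[v_z,w]>0$, and in the same way $\alpha_w(a_b)<0$ for all $b\in B_{z|n}$, when $n$ is large. Then $\alpha_w\neq0$, and (G2) gives $\alpha_w\in K^*_\eps$.
\end{proof}

\section{On maximal pseudomonotone extensions}
Propositions~\ref{pro:cage} and~\ref{pro:cantor} together give the example.

\begin{theorem}\label{teo:main}
There are a countable pseudomonotone operator $T:\R^4\tos\R^4$ and a set $V\subset T^\rho$, homeomorphic to $\Can$, such that $M\cap V$ lacks the Baire property in $V$ for every maximal pseudomonotone extension $M$ of $T$. In particular, no such extension is Borel, analytic or coanalytic.
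\end{theorem}
\begin{proof}
Take $\eps$ from Proposition~\ref{pro:cage}, and then $V$ and $B$ from Proposition~\ref{pro:cantor}. Let $S$ be the operator given by Proposition~\ref{pro:cage} for $\Gamma=V\cup B$, and put
\[
T=B\cup S.
\]
Both $B$ and $S$ are countable and pseudomonotone, $V\subset B^\rho$ and $\Gamma\subset S^\rho$. So $T$ is countable and pseudomonotone, and $V\subset T^\rho$.

Let $M$ be a maximal pseudomonotone extension of $T$, and let $I=\{z\::\:v_z\in M\}$. Adjacent vertices give pairs in conflict, so $I$ is independent in $\G$. Take $z\notin I$. As $M=M^\rho$, some $w\in M$ is in conflict with $v_z$. Note that
\[
w\in M\subset T^\rho=B^\rho\cap S^\rho.
\]
By item {\it 3} of each of the two propositions, $w$ is a positive multiple of some $\gamma\in\Gamma$. Then $\gamma$ belongs to $M^\rho=M$ and is in conflict with $v_z$. By Proposition~\ref{pro:cantor}, item {\it 2}, $\gamma=v_{z'}$ with $z'$ adjacent to $z$. Since $z'\in I$, this shows that $I$ is a maximal independent set. The theorem follows from Lemma~\ref{lem:baire}.
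\end{proof}

The polar of a countable operator is a $G_\delta$ set. So in the formula of~\cite[Section~4]{BC2} which writes $T^\rho$ as the union of the maximal extensions of $T$, the union can be $G_\delta$ although none of its terms is Borel.

\begin{corollary}\label{cor:banach}
Let $X$ be a Banach space of dimension at least four. There are a pseudomonotone operator $T':X\tos X^*$ with $F_\sigma$ graph, and a set $V'\subset X\times X^*$ homeomorphic to $\Can$, such that $M'\cap V'$ lacks the Baire property in $V'$ for every maximal pseudomonotone extension $M'$ of $T'$. In particular, no such $M'$ is Borel. If $X$ is separable, $T'$ can be taken countable.
\end{corollary}
\begin{proof}
Up to isomorphism, $X=\R^4\times W$ for a Banach space $W$; in infinite dimension this uses the Hahn--Banach Theorem. Let $W_0$ be a countable dense subset of $W$ if there is one, and $W_0=W$ otherwise. With $T$ and $V$ as above, define
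\[
T'=\big\{\big((y,u),(y^*,0)\big)\::\:(y,y^*)\in T,\ u\in W_0\big\}.
\]
This is a pseudomonotone operator with $F_\sigma$ graph. Let $((x,u),(x^*,u^*))\in(T')^\rho$. By Proposition~\ref{pro:cage}, item {\it 2}, there is $(y,y^*)\in T$ with $\inner{x-y}{y^*}\geq0$. It follows that
\[
\inner{y-x}{x^*}+\inner{u'-u}{u^*}\leq0,\qquad\forall\,u'\in W_0,
\]
and so $u^*=0$.

For pairs with $u^*=0$, the bracket $[\cdot,\cdot]$ depends only on their projections to $\R^4\times\R^4$. Let $j(x,x^*)=((x,0),(x^*,0))$, and let $M$ be the projection of a maximal extension $M'$ of $T'$. From $M'=(M')^\rho\subset(T')^\rho$ we get $M^\rho=j^{-1}(M')\subset M$. Since $M$ is pseudomonotone and contains $T$, it is a maximal extension of $T$, and $M=j^{-1}(M')$. Take $V'=j(V)$.
\end{proof}

We turn to the positive results. A \emph{box} is a product of bounded open intervals with rational endpoints in $\R^n\times\R^n$. There are countably many boxes.

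\begin{lemma}\label{lem:dense}
Let $T:\R^n\tos\R^n$ be pseudomonotone, and let $\dom(T)\subset D\subset\R^n$. In ZF+DC, $T$ has a pseudomonotone extension $T_1$, with $\dom(T_1)\subset D$, such that $T_1^\rho|_D$ is quasimonotone.
\end{lemma}
\begin{proof}
Start from $T$ and go through the boxes in order. Whenever the polar of the current operator, restricted to $D$, meets the current box, add one point of the intersection to the operator. The union $T_1$ of these operators is pseudomonotone. It meets every box that meets $T_1^\rho|_D$, so $T_1^\rho|_D$ lies in the closure of $T_1$. That closure is quasimonotone.
\end{proof}

\begin{remark}
The same procedure, with the monotone or the quasimonotone polar and $D=\R^n$, ends with an operator whose closure is maximal. So dependent choice suffices for monotone and quasimonotone extensions in every finite dimension. In the pseudomonotone case, the conflicts $f\leadsto g$ are still to be resolved.
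\end{remark}

\begin{proposition}\label{pro:colour}
Let $n\leq3$. In ZF+DC, every quasimonotone operator $Q:\R^n\tos\R^n$ is the union of a sequence of pseudomonotone operators.
\end{proposition}
\begin{proof}
Adding zero coordinates, we may assume that $n=3$. A subset of $Q$ is pseudomonotone if it contains no $f,f'$ with $f\leadsto f'$. For $f=(x,x^*)\in Q$, let
\[
O(f)=\{y\::\:f\leadsto(y,y^*)\text{ for some }(y,y^*)\in Q\}.
\]
Then $x\notin O(f)$, and $\inner{y-x}{x^*}=0$ for $y\in O(f)$. For boxes $U,W$, write $U\prec W$ if $[g,f]>0$ for all $f\in U$ and $g\in W$. In this case, quasimonotonicity gives
\begin{equation}\label{eq:boxes}
[f,g]\leq0,\qquad\forall\,f\in Q\cap U,\ g\in Q\cap W.
\end{equation}
If $f\leadsto g$, then $U\prec W$ for all small enough boxes $U\ni f$ and $W\ni g$. We cover $Q$ in three steps.

\emph{Step 1.} The pairs in $Q$ with $x^*=0$ form a pseudomonotone set. For each box $U$, so do the pairs $f\in Q\cap U$ for which no $g\in Q\cap U$ has $f\leadsto g$. The latter sets cover all $f$ such that $x$ is not in the closure of $O(f)$.

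\emph{Step 2.} Consider boxes $U,W_1,W_2,W_3$ and a vector $e\in\mathbb{Q}^3$ such that
\begin{itemize}
\item $U\prec W_i$ for each $i$, and $\inner{e}{x^*}>0$ for all $(x,x^*)\in U$;
\item $y_2-y_1$, $y_3-y_1$ and $e$ are linearly independent whenever $(y_i,y_i^*)\in W_i$.
\end{itemize}
To these data attach the set $A$ of all $f\in Q\cap U$ for which there are $g_i\in Q\cap W_i$ with $f\leadsto g_i$, $i=1,2,3$. These countably many sets cover all $f$ such that $x^*\neq0$ and $O(f)$ is not contained in a line.

Take $f=(x,x^*)$ and $\bar f=(\bar x,\bar x^*)$ in $A$. Let $y_i$ and $\bar y_i$ be the first components of the corresponding elements of $W_i$. Put $\lambda=\inner{e}{\bar x^*}/\inner{e}{x^*}>0$ and
\[
\chi(y)=\inner{y-\bar x}{\bar x^*}-\lambda\inner{y-x}{x^*}.
\]
By~\eqref{eq:boxes}, $\chi(y_i)\leq0\leq\chi(\bar y_i)$. So $\chi$ vanishes at a point $z_i$ of the segment joining $y_i$ and $\bar y_i$. The linear part of $\chi$ vanishes at $z_2-z_1$, $z_3-z_1$ and $e$, which form a basis because boxes are convex. Hence $\chi=0$, and $[f,\bar f]=[\bar f,f]=0$. Thus $A$ is pseudomonotone.

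\emph{Step 3.} Let $R$ be the set of pairs not yet covered. For $f=(x,x^*)\in R$, the set $O(f)$ accumulates at $x$ and lies in a line $L_f$. This line is unique, passes through $x$, and is orthogonal to $x^*$. Let $\pm d_f$ be its unit directions.

The pairs $f\in R$ for which no $g\in R$ has $g\leadsto f$ form a pseudomonotone set. For boxes $W\prec U$, let $A'$ be the set of all $f\in R\cap U$ for which some $g=(y,y^*)\in R\cap W$ satisfies $g\leadsto f$ and
\begin{equation}\label{eq:alternative}
\inner{d_f}{y^*}=0\qquad\text{or}\qquad|\inner{d_f}{y^*}|>\diam W.
\end{equation}
These countably many sets cover the rest of $R$.

Suppose that $f=(x,x^*)$ and $\bar f=(\bar x,\bar x^*)$ lie in $A'$ and $f\leadsto\bar f$. Let $g=(y,y^*)$ and $\bar g=(\bar y,\bar y^*)$ be the corresponding elements of $W$. The vector $\bar x-x$ is a non-zero multiple of $d_f$. From $[g,f]=[\bar g,\bar f]=0$ and~\eqref{eq:boxes},
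\[
\inner{\bar x-x}{y^*}=[g,\bar f]\leq0\leq-[\bar g,f]=\inner{\bar x-x}{\bar y^*}.
\]
Therefore $|\inner{d_f}{y^*}|\leq|y^*-\bar y^*|\leq\diam W$, and~\eqref{eq:alternative} gives $[g,\bar f]=0$. Since $W\prec U$, we obtain $g\leadsto\bar f$. So $x$ and $\bar x$ both lie in $L_g$, which means that $L_g=L_f$. But then $y\in L_f$ and $[f,g]=0$, contrary to $g\leadsto f$. Thus $A'$ is pseudomonotone.
\end{proof}

\begin{theorem}\label{teo:threshold}
Let $(\mathrm{E}_n)$ be the statement that every pseudomonotone operator on $\R^n$ has a maximal pseudomonotone extension.
\begin{enumerate}
\item For $n\leq3$, $(\mathrm{E}_n)$ is a theorem of ZF+DC.
\item For $n\geq4$, $(\mathrm{E}_n)$ implies in ZF+DC that some subset of $\Can$ lacks the Baire property, even when it is restricted to countable operators. Hence it is not provable in ZF+DC, provided that ZF is consistent.
\end{enumerate}
\end{theorem}
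\begin{proof}
Item {\it 2} follows from Corollary~\ref{cor:banach} and Theorem~\ref{teo:shelah}. For item {\it 1}, let $T$ be pseudomonotone and take $T_1$ from Lemma~\ref{lem:dense}, with $D=\R^n$. By Proposition~\ref{pro:colour}, $T_1^\rho=\bigcup_{k\geq0}A_k$ with each $A_k$ pseudomonotone. Define
\[
M_0=T_1,\qquad M_{k+1}=M_k\cup(A_k\cap M_k^\rho),\qquad M=\bigcup_{k\geq0}M_k.
\]
Every $M_k$ is pseudomonotone, and so is $M$. If $f\in M^\rho$, then $f\in T_1^\rho$, so $f\in A_k$ for some $k$. As $f\in M_k^\rho$ too, we get $f\in M_{k+1}$. Therefore $M=M^\rho$.
\end{proof}

\begin{remark}
Item {\it 1} does not assert that the extension is Borel, since forming the polar of an uncountable set involves a projection. We do not know whether every countable pseudomonotone operator on $\R^3$ has a Borel maximal extension.
\end{remark}

\section{On $D$-maximal extensions}
A pseudomonotone operator which has no proper pseudomonotone extension with the same domain is $D$-maximal in the sense of Hadjisavvas~\cite{Had}. In~\cite[Section~5]{BC2}, the existence of $D$-maximal extensions is also derived from Zorn's Lemma. For these extensions, the threshold of Theorem~\ref{teo:threshold} disappears.

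\begin{theorem}\label{teo:dmax}
Let $n\geq1$. In ZF+DC, every pseudomonotone operator $T:\R^n\tos\R^n$ has a $D$-maximal pseudomonotone extension with the same domain.
\end{theorem}
\begin{proof}
Let $D=\dom(T)$. Take $T_1$ from Lemma~\ref{lem:dense}, and put $Q=T_1^\rho|_D$ and
\[
M=\{f\in Q\::\:\text{there is no }g\in Q\text{ with }f\leadsto g\}.
\]
Since $Q$ is quasimonotone, $M$ is pseudomonotone. The elements of $T_1$ belong to $Q$ and are in conflict with no element of $Q$. So $T_1\subset M$, $\dom(M)=D$ and $M^\rho|_D\subset Q$. It remains to show that no $f\in Q\setminus M$ belongs to $M^\rho$.

Take $g=(y,y^*)\in Q$ with $f\leadsto g$. As $y\in D$, there is $g_0=(y,y_0^*)\in T$. For small $t>0$, the pair $g_t=(y,y^*+ty_0^*)$ lies in $Q$ and satisfies $f\leadsto g_t$. Let $k\in Q$ be such that $[k,g_t]>0$, and note that $[k,g_t]=[k,g]=[k,g_0]$. Then $[g,k]\leq0$, because $Q$ is quasimonotone, and $[g_0,k]<0$, because $k\in T^\rho$. Hence
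\[
[g_t,k]=[g,k]+t[g_0,k]<0.
\]
This shows that $g_t\in M$, and so $f\notin M^\rho$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AE}
D.~Aussel and A.~Eberhard.
\newblock Maximal quasimonotonicity and dense single-directional properties of quasimonotone operators.
\newblock {\em Math. Program.}, 139:27--54, 2013.

\bibitem{BW}
H.~H. Bauschke and X.~Wang.
\newblock The kernel average for two convex functions and its application to the extension and representation of monotone operators.
\newblock {\em Trans. Amer. Math. Soc.}, 361:5947--5965, 2009.

\bibitem{BC1}
O.~Bueno and J.~Cotrina.
\newblock On maximality of quasimonotone operators.
\newblock arXiv:1609.09369, 2016.

\bibitem{BC2}
O.~Bueno and J.~Cotrina.
\newblock The pseudomonotone polar for multivalued operators.
\newblock arXiv:1611.02327, 2016.

\bibitem{DP}
L.~De~Pascale and P.~Pegon.
\newblock The quasi-convex Rockafellar theorem.
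\newblock arXiv:2610.20542, 2026.

\bibitem{EC}
A.~C. Eberhard and J.-P. Crouzeix.
\newblock Existence of closed graph, maximal, cyclic pseudo-monotone relations and revealed preference theory.
\newblock {\em J. Ind. Manag. Optim.}, 3(2):233--255, 2007.

\bibitem{Had}
N.~Hadjisavvas.
\newblock Continuity and maximality properties of pseudomonotone operators.
\newblock {\em J. Convex Anal.}, 10(2):465--475, 2003.

\bibitem{HSW}
N.~Hadjisavvas, S.~Schaible, and N.-C. Wong.
\newblock Pseudomonotone operators: a survey of the theory and its applications.
\newblock {\em J. Optim. Theory Appl.}, 152(1):1--20, 2012.

\bibitem{HS}
H.~Horowitz and S.~Shelah.
\newblock Maximal independent sets in Borel graphs and large cardinals.
\newblock arXiv:1606.04765, 2016.

\bibitem{Kar}
S.~Karamardian.
\newblock Complementarity problems over cones with monotone and pseudomonotone maps.
\newblock {\em J. Optim. Theory Appl.}, 18(4):445--454, 1976.

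\bibitem{Kec}
A.~S. Kechris.
\newblock {\em Classical Descriptive Set Theory}.
\newblock Springer, New York, 1995.

\bibitem{KST}
A.~S. Kechris, S.~Solecki, and S.~Todorcevic.
\newblock Borel chromatic numbers.
\newblock {\em Adv. Math.}, 141(1):1--44, 1999.

\bibitem{MS}
J.~E. Mart{\'i}nez-Legaz and B.~F. Svaiter.
\newblock Monotone operators representable by l.s.c.\ convex functions.
\newblock {\em Set-Valued Anal.}, 13(1):21--46, 2005.

\bibitem{She}
S.~Shelah.
\newblock Can you take Solovay's inaccessible away?
\newblock {\em Israel J. Math.}, 48(1):1--47, 1984.

\end{thebibliography}
\end{document}
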